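# Generative Conformal Prediction with an Imperfect Generator: Optimal Convergence to the Highest-Density Region

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction turns draws from a conditional generative model into prediction sets with guaranteed coverage. Zheng and Zhu state that their method, ORCA, also converges to the conditional highest-density region (HDR) when the generator is exact and the density is continuous and bounded away from zero. We show that this statement can fail when the conditional law varies with the input, and we give a three-stage procedure for which a stronger statement holds.

The procedure has finite-sample coverage. On a bounded response domain, it converges to the HDR of every conditional density without a plateau at the cutoff, provided only that the generator's Wasserstein error tends to zero. With $K$ draws per prediction, $n$ labeled pairs, generator error $\varepsilon$ in $W_s$, smoothness $\beta$ in the $d$-dimensional response, and margin exponent $\gamma\le1$, the expected volume of its symmetric difference with the HDR is at most a constant times
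$$
K^{-\frac{\beta\gamma}{2\beta+d}}+\varepsilon^{\frac{s\beta\gamma}{\beta\gamma+s(\beta+1)}}+n^{-\frac{\gamma}{\gamma+2}} .
$$
The procedure is not given $\beta,\gamma,s$ or $\varepsilon$, and no regularity in the input is assumed. The first two terms are the minimax rate, and the third is the exact price of adaptation.

## 1. Introduction

Conformal prediction [1] attaches a coverage guarantee to any predictive model. When the model is a simulator or an implicit generative network, the prediction set must be built from its draws alone [2]. The natural target is the conditional HDR, which is the smallest set with the required conditional coverage.

Zheng and Zhu [3] proposed ORCA for this task. It ranks the draws by a nearest-neighbor statistic, optimizes one radius per rank on an exploration split, and calibrates the resulting union of balls. Their main efficiency result [3, Theorem 3.5] asserts convergence to the HDR. It gives no rate, and it assumes that the draws come from the true conditional law.

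A fitted generator is only approximately correct. It may have atoms or spurious fine structure, and further draws reproduce these defects more faithfully. The draws must therefore be smoothed, but they cannot reveal which fine structure is real. We use the labeled exploration split to make that decision. The contributions are:

1. *Convergence under weaker assumptions.* We exhibit a distribution on which ORCA misses the HDR (Proposition 3.3). Our procedure converges without continuity, density bounds or an exact generator (Theorem 3.4).
2. *A finite-sample rate.* One procedure attains the bound in the abstract for all values of the parameters, with no logarithmic factor (Theorem 3.5). The main tool selects among nested resolutions without paying for the number of candidates (Proposition 3.1).
3. *Matching lower bounds.* The terms in $K$ and $\varepsilon$ are unavoidable even when all parameters are known. The term in $n$ is unavoidable when $\beta$ and $\varepsilon$ are unknown (Theorem 3.6).
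4. *Unions of balls.* For densities bounded below, the output can be a union of balls centered at the draws, as in ORCA. The rate is unchanged whenever $\beta(d-2)\le d$, and in particular for $d\le2$ (Theorem 3.7).

**Related Work.** Conformal density level sets were studied by Lei, Robins and Wasserman [4]. Our final score is the HPD-split score of Izbicki, Shimizu and Stern [5]. For exact samples, the exponent of $K$ is the classical level-set exponent [6]. Ohn [7] recently developed a minimax theory for conformal HDRs built from a density estimate. He assumes joint smoothness in input and response, obtains rates that depend on both dimensions, and shows that integrated accuracy of the estimate need not give the optimal shape. We start instead from a given sampler, which need not have a density, and allow arbitrary dependence on the input. Neither result contains the other.

Among sample-based methods, Plassier et al. [8] bound conditional coverage error by the generator's total variation error, which is maximal for every discrete generator. Dheur et al. [9] obtain asymptotic conditional coverage with an exact generator. Yang et al. [10] fit Gaussian mixtures to the draws and discuss convergence to the HDR for Gaussian targets. Zheng and Zhu [11] allocate draws across inputs, and Gao et al. [12] compete with unions of a fixed number of intervals. We know of no earlier rate for recovering the HDR in terms of Wasserstein generator error.

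The closest results on perturbed samples come from robust statistics. Chao and Dobriban [13] determine the minimax rate for a density at a point under Wasserstein contamination, with smoothing that depends on the contamination level. Liu and Gao [14] show that joint adaptation to smoothness and contamination fails in Huber's model. Theorem 3.6 identifies a similar obstruction here and quantifies how far labeled data remove it.

Our tests use dual test functions as in [15, 16], and we combine them by Lepski's method [17]. The idea that an ordered family can be searched at no extra cost goes back, for quadratic loss, to Kneip [18]. The treatment of sampling noise under a margin condition follows [6, 19].

## 2. Preliminaries

Fix $\alpha\in(0,1)$. Inputs lie in a standard Borel space, and responses lie in $\mathcal Y=[0,1]^d$, with Lebesgue measure $\mu$. Any compact domain embeds in $\mathcal Y$ after scaling. Let $P_x$ be the law of $Y$ given $X=x$.

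The generator is a fixed Markov kernel $Q_x$ on $\mathcal Y$. Given the inputs, its draws are independent of each other and of the labels. Its error is
$$
\varepsilon_s=\big(\mathbb E\,W_s(P_X,Q_X)^s\big)^{1/s},\qquad 1\le s<\infty .
$$
We have an exploration split of size $n_1$ and a calibration split of size $n_2$. These pairs and the test pair are i.i.d.

*Prediction set efficiency.* The efficiency results use the following condition, which is also imposed in the proof in [3].

**(H)** For almost every $x$, $P_x$ has a density $p_x$, and there is a cutoff $\tau(x)$, measurable in $x$, with $P_x\{p_x\ge\tau(x)\}=1-\alpha$ and $\mu\{p_x=\tau(x)\}=0$.

The HDR is $L(x)=\{p_x\ge\tau(x)\}$. We write $\Delta_x=|p_x-\tau(x)|$. The risk of a prediction set is
$$
\mathcal R(\hat{\mathcal C})=\mathbb E\,\mu\big(\hat{\mathcal C}(X_{\rm test})\,\triangle\,L(X_{\rm test})\big),
$$
where the expectation includes all data and draws.

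For rates, fix $A\ge1$ and let $\beta>0$ and $\gamma\in(0,1]$. The class $\mathcal P(\beta,\gamma,s,\varepsilon)$ consists of the pairs $(P,Q)$ that satisfy (H), $\varepsilon_s\le\varepsilon$, and two further conditions.

- *Smoothness.* For almost every $x$, the derivatives of $p_x$ on $\mathcal Y$ of orders $0,\dots,\ell=\lceil\beta\rceil-1$ are bounded by $A$. Those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $A$.
- *Margin.* $\mathbb E\,\mu\{\Delta_X\le u\}\le Au^\gamma$ for all $u>0$.

The margin condition is needed only on average over inputs. Constants $c,C>0$ may depend on $\alpha,d,A,\beta,\gamma,s$ and on the order $N$ chosen below.

## 3. Proposed Method

The procedure smooths the draws at one resolution and returns a calibrated level set of the result. The difficulty lies in choosing the resolution. Minimizing average volume under a marginal coverage constraint sacrifices inputs whose HDR is large. We instead use the labels to build a pilot estimate of the density at the exploration inputs, and choose the resolution that best reproduces it.

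> **Algorithm 1.**
>
> *Stage 1.* At each exploration input, draw from the generator and form the projections (1).
>
> *Stage 2.* Test these projections against the labels, combine them into a pilot $G$, and select $\hat j$ by (4).
>
> *Stage 3.* Compute the conformal threshold $\hat u$ on the calibration split.
>
> *Prediction.* Draw $K$ samples at the test input and return the set (5).

### 3.1 Stage 1: Multiresolution Exploration

Fix an integer $N\ge1$, the largest smoothness to be exploited. Let $\Pi_0,\Pi_1,\dots$ be the nested wavelet projections of Appendix A, with kernels $\pi_j$. A known constant $\Lambda\ge1$ bounds their operator norms on $L^1$ and $L^\infty$. Let $J$ be the largest integer with $J\le n_1$ and $2^{Jd}\le K/\log(eK)$. From draws $\hat Y_1,\dots,\hat Y_K$ at an input, define
$$
f_j(y)=\frac1K\sum_{k=1}^K\pi_j(y,\hat Y_k),\qquad 0\le j\le J. \tag{1}
$$
At each exploration input we take $K_1=\lceil K\log(eK)\rceil$ draws. There, $f_j$ uses the first $K$ draws, and $F_j$ denotes the same average over all $K_1$.

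Given an integrable function $g$, order the points of $\mathcal Y$ by decreasing $g$, breaking ties by increasing first coordinate. Denote this order by $\preceq$ and put
$$
S_g(y)=\frac{\int_{\{y'\preceq y\}}g_+}{\int g_+},\qquad H_u(g)=\{S_g\le u\},\qquad H(g)=H_{1-\alpha}(g),
$$
with $S_g\equiv1$ if $\int g_+=0$. We compare functions by the pseudometric
$$
\rho(g,g')=\mu\big(H(g)\triangle H(g')\big)+\|g-g'\|_1 .
$$

### 3.2 Stage 2: Resolution Selection

Let $\nu$ be the uniform probability measure on $\{1,\dots,n_1\}\times\mathcal Y$. We regard $f_j$, $F_j$, $p(i,y)=p_{X_i}(y)$ and $\Delta(i,y)=\Delta_{X_i}(y)$ as functions on this space. Projections act in $y$, so $\Pi_kF_j=F_{\min(j,k)}$. Write $\bar\rho$ for the average of $\rho$ over $i$.

For $v\in(0,1]$ define the norm
$$
\|g\|_{(v)}=\max\Big\{\int g\phi\,d\nu:\ \|\phi\|_{L^1(\nu)}\le1,\ \|\phi\|_\infty\le1/v\Big\}. \tag{2}
$$
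It is the mean of $|g|$ over the fraction $v$ of the space where $|g|$ is largest. This norm suits level sets, which tolerate a small error everywhere together with a large error on a small set.

Let $\mathcal T$ and $\mathcal V$ be the powers of $1/2$ in $[n_1^{-1},1]$ and $[n_1^{-2},1]$, respectively. Ties below are resolved by any fixed measurable rule.

**(a) Testing the details.** Fix $(t,v)\in\mathcal T\times\mathcal V$ and set $k_0=0$. For as long as possible, let $k_l$ be the first index in $(k_{l-1},J]$ for which
$$
w_l:=\|F_{k_l}-F_{k_{l-1}}\|_{(v)}>6\Lambda t .
$$
Let $\phi_l$ attain this norm in (2), and put
$$
\psi_l=(\Pi_{k_l}-\Pi_{k_{l-1}})\phi_l,\qquad U_l=\frac1{n_1}\sum_{i=1}^{n_1}\psi_l(i,Y_i)-\frac{w_l}2 .
$$
A positive $U_l$ is evidence that the $l$-th block of detail is present in the true density. Let $\hat l\ge0$ maximize the partial sum $U_1+\dots+U_l$, and set $g_{t,v}=F_{k_{\hat l}}$.

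**(b) Combining over $v$.** For each $t$, take the smallest $v\in\mathcal V$ such that $\|g_{t,v}-g_{t,v'}\|_{(v')}\le50\Lambda t$ for all $v'\ge v$ in $\mathcal V$. Call the corresponding function $g_t$.

**(c) Combining over $t$.** Start with $g_t$ for the smallest $t$. Pass through $\mathcal T$ in increasing order, each time clipping the current function pointwise to $[g_t-75\Lambda t,\ g_t+75\Lambda t]$. The result is the pilot $G$.

**Proposition 3.1 (Pilot Accuracy).** *Assume (H), and condition on the exploration inputs and their draws. Let $t\in\mathcal T$ and $v\in\mathcal V$ satisfy $v\ge t$ and $\min_{j\le J}\|F_j-p\|_{(v)}\le t$. Then*
$$
\nu\{|G-p|>150\Lambda t\}\le2v\quad\text{and}\quad\|G-p\|_{L^1(\nu)}\le225\Lambda v, \tag{3}
$$
*except with probability at most $Cn_1^2e^{-n_1v^2t^2/8}$. If also $p\le A$ and $n_1vt^2\ge1$, the exceptional probability is at most $Ce^{-cn_1vt^2}+C/n_1$.*

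The last bound does not involve $J$. Finally, we select
$$
\hat j\in\arg\min_{0\le j\le J}\bar\rho(f_j,G). \tag{4}
$$

### 3.3 Stage 3: Conformal Calibration

At each calibration input, form $f_{\hat j}$ from $K$ fresh draws and compute the score $S_{f_{\hat j}}(Y_i)$. Let $\hat u$ be the $\lceil(n_2+1)(1-\alpha)\rceil$-th smallest score, or $1$ if that index exceeds $n_2$. With $f_{\hat j}$ formed at the test input, return
$$
\hat{\mathcal C}(X_{\rm test})=H_{\hat u}(f_{\hat j}). \tag{5}
$$

**Theorem 3.2 (Validity).** *For every data distribution and generator, and all $K,n_1,n_2\ge1$,*
$$
\Pr\{Y_{\rm test}\in\hat{\mathcal C}(X_{\rm test})\}\ge1-\alpha .
$$

Given the exploration split and its draws, the calibration and test scores are exchangeable. The theorem is therefore the usual split conformal guarantee [1].

### 3.4 Asymptotics and Level-Set Rates

We first show why ORCA has to be changed. The proof is in Appendix B, and the remaining proofs are in Appendix C.

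**Proposition 3.3 (ORCA Can Miss the HDR).** *Let $\delta>0$ satisfy $(1-\delta)^3>1-\alpha$. There is a distribution with $X\in\{0,1\}$ and smooth, positive, strictly monotone conditional densities on $[0,1]$ that has the following property. With an exact generator and any ranking rule, as $K/n_1\to0$ and $n_2\to\infty$,*
$$
\mu\big(\hat{\mathcal C}_{\rm ORCA}(1)\big)\le2\delta+o_P(1),\qquad\text{whereas}\qquad\mu(L(1))\ge\tfrac23(1-\alpha).
$$

For small $\delta$, this contradicts [3, Theorem 3.5] as stated. Algorithm 1 has the asserted limit under weaker hypotheses.

**Theorem 3.4 (Convergence to the HDR).** *Fix a distribution satisfying (H). Let $K,n_1,n_2\to\infty$ at arbitrary relative speeds, along any sequence of generators with $\varepsilon_1\to0$. Then $\mathcal R(\hat{\mathcal C})\to0$. If the generator is exact, then also $\mathbb E\,\mu(\hat{\mathcal C}(x)\triangle L(x))\to0$ for almost every $x$.*

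The main result quantifies this convergence. Put
$$
\theta(\beta)=\frac{s\beta\gamma}{\beta\gamma+s(\beta+1)} .
$$

**Theorem 3.5 (Adaptive Rate).** *For all $\beta\in(0,N]$, $\gamma\in(0,1]$, $s\ge1$ and $\varepsilon\ge0$, Algorithm 1 satisfies*
$$
\sup_{\mathcal P(\beta,\gamma,s,\varepsilon)}\mathcal R(\hat{\mathcal C})\le C\Big(K^{-\frac{\beta\gamma}{2\beta+d}}+\varepsilon^{\theta(\beta)}+n_1^{-\frac{\gamma}{\gamma+2}}+n_2^{-\frac12}\Big). \tag{6}
$$

With equal splits, the third term dominates the fourth. Since $p_x\le A$, the same bound controls the conditional coverage error $\mathbb E|P_X(\hat{\mathcal C}(X))-(1-\alpha)|$. For example, $\beta=2$, $\gamma=1$ and $s=2$ give the rate $K^{-2/(4+d)}+\varepsilon^{1/2}+n^{-1/3}$, whatever the dimension of the input.

For lower bounds we take inputs in $[0,1]$. A *procedure* may use $n\ge1$ labeled pairs, the entire law $Q_{X_i}$ at each labeled input, the test input, $K$ draws at the test input, and independent randomness. It need not have valid coverage.

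**Theorem 3.6 (Optimality).** *Fix $\gamma\in(0,1]$, $s\ge1$ and $0<\beta<\beta'$, and let $A$ be a sufficiently large constant.*

*(i) For all $K,n\ge1$ and $\varepsilon\in[0,1]$, every procedure satisfies*
$$
\sup_{\mathcal P(\beta,\gamma,s,\varepsilon)}\mathcal R\ge c\big(K^{-\frac{\beta\gamma}{2\beta+d}}+\varepsilon^{\theta(\beta)}\big).
$$

*(ii) There are numbers $\eta_n$ with $\eta_n^{\theta(\beta')}=o(n^{-\gamma/(\gamma+2)})$ such that, for large $n$ and all $K$, every procedure has risk at least $cn^{-\gamma/(\gamma+2)}$ at some member of $\mathcal P(\beta,\gamma,s,0)\cup\mathcal P(\beta',\gamma,s,\eta_n)$.*

By part (i) and inequality (12) below, the first two terms of (6) are the minimax rate when the parameters are known. Now suppose a procedure attains those two terms plus a remainder $\delta_n$, for two smoothness values and all $K$ and $\varepsilon$. Letting $K\to\infty$ in part (ii) gives $\delta_n\ge cn^{-\gamma/(\gamma+2)}$ for large $n$. Algorithm 1 therefore has the smallest possible order of remainder.

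### 3.5 Prediction Sets as Unions of Balls

Suppose, as in [3], that the responses lie in a known compact set $\mathcal Y_0\subset\mathcal Y$. For a vector $R$ of radii, let
$$
\mathcal B(R)=\bigcup_{k=1}^K\{y\in\mathcal Y_0:\|y-\hat Y_k\|\le R_k\}.
$$
At each calibration or test input, let $\hat R\in[0,\sqrt d]^K$ minimize the continuous function $R\mapsto\mu(\mathcal B(R)\triangle H(f_{\hat j}))$. Use the score $\min_k(\|y-\hat Y_k\|-\hat R_k)$, and let $\hat z$ be its conformal threshold, taken to be $+\infty$ if the index exceeds $n_2$. Return $\hat{\mathcal C}_{\rm ball}=\mathcal B(\hat R_1+\hat z,\dots,\hat R_K+\hat z)$.

**Theorem 3.7 (Unions of Balls).** *The set $\hat{\mathcal C}_{\rm ball}$ has coverage at least $1-\alpha$. If $p_x>0$ on $\mathcal Y_0$ for almost every $x$, its risk tends to zero under the conditions of Theorem 3.4. If $\mathcal Y_0=\mathcal Y$, then on the members of $\mathcal P(\beta,\gamma,s,\varepsilon)$ with $p_x\ge1/A$ it satisfies (6) with the additional term $CK^{-\min(\beta,1)\gamma/d}$.*

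The first term of (6) absorbs the additional term when $\beta(d-2)\le d$. The distributions used for Theorem 3.6 have densities at least $1/2$, so the rate is optimal in that range.

## 4. Discussion and Future Work

Each term of the rate corresponds to one resource. Draws control sampling noise, the generator's accuracy limits the usable resolution, and labels identify that resolution. The cost in labels has an exponent that depends on neither dimension.

The results are theoretical, and the constants in Stage 2 have not been tuned for practice. Exploration takes a factor $\log(eK)$ more draws per input than prediction does. If $K$ must bound both budgets, the same method gives (6) with $K/\log(eK)$ in place of $K$. We leave open margin exponents above one, the optimal rate for unions of balls when $\beta(d-2)>d$, and efficient computation of the radii in Section 3.5. Our counterexample uses two inputs, so it does not determine the behavior of ORCA without covariates.

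## Appendix A. The Projection Kernels

We use tensor products of the interval scaling spaces of [20], of an order high enough that the scaling functions are $C^1$. These spaces are nested and contain the polynomials of degree less than $N$. Number them from the coarsest, and write $h=2^{-j}$. The orthogonal projections have symmetric kernels satisfying
$$
|\pi_j(y,z)|\le Ch^{-d}\,\mathbf 1\{\|y-z\|\le Ch\},\qquad|\pi_j(y,z)-\pi_j(y,z')|\le Ch^{-d-1}\|z-z'\|. \tag{7}
$$
Set $\Lambda=\sup_{j,z}\|\pi_j(\cdot,z)\|_1$. Then $\int f_j=1$ and $\|f_j\|_1\le\Lambda$, and the same holds for $F_j$ at each input. From (7),
$$
\|\pi_j(\cdot,z)-\pi_j(\cdot,z')\|_1\le C\|z-z'\|/h. \tag{8}
$$
Under the smoothness condition with $\beta\le N$, polynomial reproduction and Taylor's theorem give $\|\Pi_jp_x-p_x\|_\infty\le Ch^\beta$. Since smooth functions are dense, $\Pi_jg\to g$ in $L^1$ for every integrable $g$.

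## Appendix B. Comparison with ORCA

In dimension one, ORCA computes the distance $E_{i,r}$ from $Y_i$ to the draw of rank $r$ at $X_i$. It chooses each radius $q_r$ among the order statistics of $(E_{i,r})_{i\le n_1}$. The radii minimize $\sum_rq_r$, subject to a fraction at least $1-\alpha$ of the exploration points having $E_{i,r}\le q_r$ for some $r$. Calibration then multiplies all radii by a common factor. The argument below also applies if zero radii are allowed.

*Proof of Proposition 3.3.* Let $\Pr(X=1)=\delta$ and $p_1(y)=\frac12+y$. Since $p_1\le3/2$, we have $\mu(L(1))\ge\frac23(1-\alpha)$. Let $p_0$ be a truncated exponential density with mass at least $1-\delta$ on $[0,\delta]$.

Averaging over ranks shows that, given $X=0$, the draw of some rank $r_0$ lies in $[0,\delta]$ with probability at least $1-\delta$. Hence
$$
\Pr(E_{i,r_0}\le\delta)\ge(1-\delta)^3>1-\alpha .
$$
With probability tending to one, a radius of at most $\delta$ at rank $r_0$ therefore meets the constraint alone. Give each other rank its smallest order statistic. This has mean $O(1/n_1)$, because the densities are bounded below. The optimal radii thus satisfy $\sum_rq_r\le\delta+o_P(1)$, and the uncalibrated set has length at most $2\delta+o_P(1)$ at either input.

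The sets $\{e\in\mathbb R^K:e_r\le q_r\text{ for some }r\}$ are complements of orthants and have VC dimension $K$. Their empirical probabilities are therefore uniformly accurate to $O_P(\sqrt{K/n_1})$ [15]. Given the data, the uncalibrated set consequently has coverage at least $1-\alpha-o_P(1)$.

The calibration scores have a continuous law, so the calibrated set has coverage $1-\alpha+o_P(1)$. The two sets are nested, in the same direction for all inputs and draws. The part added by calibration therefore has probability $o_P(1)$. Since $\Pr(X=1)\,p_1\ge\delta/2$, its length at $x=1$ is also $o_P(1)$. ∎

## Appendix C. Proofs

In Sections C.1–C.4 we write $n=n_1$.

### C.1 Proof of Proposition 3.1

Under the conditioning, the labels $Y_i$ are independent with densities $p(i,\cdot)$, and every $\psi_l$ is fixed.

**Step 1: One pair $(t,v)$.** Take any grid pair for which $\|F_j-p\|_{(v)}\le t$ for some $j\le J$. Let $l^*$ be the last index with $k_{l^*}\le j$. By construction, $\|F_j-F_{k_{l^*}}\|_{(v)}\le6\Lambda t$.

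The function $\psi_l/(2\Lambda)$ is admissible in (2), so $|\int\psi_l(p-F_j)\,d\nu|\le2\Lambda t$. By self-adjointness,
$$
\int\psi_lF_j\,d\nu=\int\phi_l\big(F_{\min(j,k_l)}-F_{\min(j,k_{l-1})}\big)\,d\nu .
$$
This equals $w_l$ for $l\le l^*$, is at most $6\Lambda t$ for $l=l^*+1$, and vanishes for larger $l$.

Put $l^\circ=l^*+1$ if that block exists and $w_{l^*+1}\le18\Lambda t$. Otherwise put $l^\circ=l^*$. Since every $w_l$ exceeds $6\Lambda t$,
$$
\mathbb EU_l\ge\Lambda t\quad(l\le l^*),\qquad\mathbb EU_l\le-\Lambda t\quad(l>l^\circ).
$$
If $l^*\le\hat l\le l^\circ$, then
$$
\|g_{t,v}-p\|_{(v)}\le t+6\Lambda t+18\Lambda t\le25\Lambda t. \tag{9}
$$
Otherwise, for some $m\ge1$,
$$
\sum_{l=l^*-m+1}^{l^*}U_l\le0\qquad\text{or}\qquad\sum_{l=l^\circ+1}^{l^\circ+m}U_l\ge0 .
$$
There are at most $J\le n$ such events. Each requires a one-sided deviation of at least $m\Lambda t$ in the average of $\Psi(i,Y_i)$, where $\Psi$ is a sum of $m$ of the functions $\psi_l$. We have $|\Psi|\le2\Lambda m/v$. By Hoeffding's inequality, (9) fails with probability at most $ne^{-nv^2t^2/8}$.

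For the sharper bound, note that the $\psi_l$ are orthogonal in $L^2(\nu)$ and that $\int\psi_l^2\,d\nu\le\int\phi_l^2\,d\nu\le1/v$. If $p\le A$, it follows that $\int\Psi^2p\,d\nu\le Am/v$. Bernstein's inequality bounds the probability of each event by $e^{-cmnvt^2}+e^{-cnvt}$. When $nvt^2\ge1$, summing over $m$ shows that (9) fails with probability at most
$$
Ce^{-cnvt^2}+ne^{-cnvt}.
$$

**Step 2: All relevant pairs.** Now let $(t,v)$ be as in the proposition. Consider the grid pairs $t'=2^at$ and $v'=2^{b-a}v$, with integers $a,b\ge0$. They satisfy
$$
\|F_j-p\|_{(v')}\le\max(1,v/v')\,t\le t',\qquad v't'\ge vt,\qquad v't'^2=2^{a+b}vt^2 .
$$
Step 1 applies to each of these pairs, and there are at most $Cn$ of them. A union bound shows that (9) holds for all of them, outside an event with the first stated probability.

Under the additional hypotheses, $\sum_{a,b}e^{-c2^{a+b}nvt^2}\le Ce^{-cnvt^2}$. Also $(nvt)^3=n(nvt^2)^2(v/t)\ge n$, so the remaining terms total at most $Cn^2e^{-cn^{1/3}}\le C/n$. This gives the second stated probability.

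**Step 3: Combination.** Suppose (9) holds for all these pairs. Fix $t'=2^at$ and put $v_a=2^{-a}v$, which lies in $\mathcal V$ because $v_a\ge t^2$.

The norm (2) is nonincreasing in $v$, so $v_a$ passes the test in (b). The selected value is therefore at most $v_a$. Its own test, together with (9), gives $\|g_{t'}-p\|_{(v_a)}\le75\Lambda t'$. Consequently $e_a=(|g_{t'}-p|-75\Lambda t')_+$ satisfies
$$
\nu\{e_a>0\}\le v_a,\qquad\int e_a\,d\nu\le75\Lambda t'v_a=75\Lambda tv .
$$

After the clipping at level $t$, the pointwise error is at most $150\Lambda t+e_0$. Clipping at level $2^at$ is a $1$-Lipschitz map that moves $p$ by $e_a$. Hence
$$
|G-p|\le150\Lambda t+\sum_ae_a .
$$
The sum has $1+\log_2(1/t)\le1/t$ terms. Since $\sum_av_a\le2v$ and $t\le v$, we obtain (3). ∎

### C.2 Two Lemmas

**Lemma C.1 (From Densities to Sets).** *Fix $x$ as in (H). Let $g$ be integrable and put $e=\|g-p_x\|_1$.*

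*(i) If $\int g_+>0$, then for all $u\in[0,1]$,*
$$
|P_x(H_u(g))-u|\le2e,\qquad\mu\big(H_u(g)\triangle H(g)\big)\le\tfrac2\alpha|u-(1-\alpha)| .
$$

*(ii) We have $H(p_x)=L(x)$ up to a null set. With $C$ depending only on $\alpha$,*
$$
\rho(g,p_x)\le C\big(P_x\{|g-p_x|\ge\Delta_x\}+e\big).
$$

*Proof.* Let $I=\int g_+$. Ties in $\preceq$ are null sets, so the probability integral transform gives $\int_{H_u(g)}g_+=uI$. Since $\|g_+-p_x\|_1\le e$, the first bound in (i) follows.

The complement of $H_u(g)$ has volume at most one and carries $g_+$-mass $(1-u)I$. The values of $g$ on it do not exceed those on $H_u(g)$. Hence $g_+\ge(1-u)I$ on $H_u(g)$. This gives the second bound in (i) for $u\le1-\alpha/2$, and that bound is trivial for larger $u$.

For (ii), write $H=H(g)$, $L=L(x)$ and $B=\{g\ge\tau(x)\}$. We may assume $e\le1/2$, so that $I\ge1/2$. The sets $H$ and $B$ are initial segments of $\preceq$ and are therefore nested. By (i),
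$$
P_x(H\triangle L)\le|P_x(H)-P_x(B)|+P_x(B\triangle L)\le2e+2P_x(B\triangle L).
$$
Moreover, $B\triangle L\subset\{|g-p_x|\ge\Delta_x\}$.

On $H$ we have $g\ge\alpha/2$. On $L$ we have $p_x\ge\tau(x)\ge P_x(L^c)=\alpha$. Thus
$$
\tfrac\alpha2\,\mu(H\triangle L)\le\int_{H\setminus L}g+P_x(L\setminus H)\le P_x(H\triangle L)+e .
$$
Taking $g=p_x$ identifies $H(p_x)$ with $L$. The bound on $\rho$ follows. ∎

Let $\rho_j=\mathbb E\rho(f_j,p_X)$, computed at a fresh input with $K$ fresh draws.

**Lemma C.2 (Selection and Calibration).** *Under (H), for every deterministic $j\le J$,*
$$
\mathbb E\rho_{\hat j}\le2\rho_j+4\,\mathbb E\bar\rho(G,p)+\frac{C\log(n+1)}n .
$$
*Moreover, $\mathbb E|\hat u-(1-\alpha)|$ and $\mathcal R(\hat{\mathcal C})$ are both at most $C(\mathbb E\rho_{\hat j}+n_2^{-1/2})$. The constants depend only on $\alpha$ and $\Lambda$.*

*Proof.* By (4) and the triangle inequality,
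$$
\bar\rho(f_{\hat j},p)\le\bar\rho(f_j,p)+2\bar\rho(G,p).
$$
For each $k$, the quantity $\bar\rho(f_k,p)$ is an average of $n$ i.i.d. variables with mean $\rho_k$ and values in $[0,B]$, where $B=2+\Lambda$. Since $e^{-z}\le1-z/2$ on $[0,1]$,
$$
\mathbb E\exp\Big\{\frac n{2B}\big(\rho_k-2\bar\rho(f_k,p)\big)\Big\}\le1 .
$$
Jensen's inequality gives $\mathbb E\max_k\{\rho_k-2\bar\rho(f_k,p)\}\le2B\log(J+1)/n$. This proves the first claim.

Now condition on the exploration split and its draws. By Lemma C.1(i), the distribution function of the score is within $2\rho_{\hat j}$ of the identity on $[0,1]$. Let $D$ be its uniform distance from the empirical distribution function of the calibration scores. Then
$$
|\hat u-(1-\alpha)|\le2\rho_{\hat j}+D+2/n_2 .
$$
This also holds when the conformal index exceeds $n_2$, since then $\alpha<1/n_2$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb ED\le Cn_2^{-1/2}$. Finally, Lemma C.1 gives $\mathcal R(\hat{\mathcal C})\le\mathbb E\rho_{\hat j}+\frac2\alpha\mathbb E|\hat u-(1-\alpha)|$. ∎

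### C.3 Proof of Theorem 3.4

For every $\delta>0$, Markov's inequality gives
$$
P_x\{|g-p_x|\ge\Delta_x\}\le P_x\{\Delta_x\le\delta\}+P_x\{p_x>1/\delta\}+\delta^{-2}\|g-p_x\|_1 .
$$
By (H), the first two terms tend to zero with $\delta$, both for almost every $x$ and on average. Lemma C.1(ii) therefore turns convergence in mean in $L^1$ into convergence in mean in $\rho$.

By (7), the integral over $y$ of the conditional variance of $f_j(y)$ is at most $C2^{jd}/K$, for any generator. Together with (8), this gives
$$
\mathbb E\|f_j-p_X\|_1\le\mathbb E\|\Pi_jp_X-p_X\|_1+C2^j\varepsilon_1+C(2^{jd}/K)^{1/2}.
$$
The same bound holds for $F_j$. Since $J\to\infty$, we can let $j\le J$ grow slowly enough that the right side tends to zero. Then $\rho_j\to0$.

Fix $t=v$ equal to a power of $1/2$. Since $\|g\|_{(v)}\le\|g\|_{L^1(\nu)}/v$, the hypothesis of Proposition 3.1 holds with probability tending to one. By its first probability bound, so does $\|G-p\|_{L^1(\nu)}\le225\Lambda v$. The final clipping ensures $\|G\|_{L^1(\nu)}\le76\Lambda$, and $v$ is arbitrary. Hence $\mathbb E\|G-p\|_{L^1(\nu)}\to0$, and so $\mathbb E\bar\rho(G,p)\to0$. Lemma C.2 now gives $\mathbb E\rho_{\hat j}\to0$ and $\mathcal R(\hat{\mathcal C})\to0$.

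For an exact generator, let $b_j(x)=\|\Pi_jp_x-p_x\|_1$. Jensen's inequality gives $\mathbb Eb_j(X)\le\rho_j$. For each fixed $j$, it follows that either $b_j=0$ almost everywhere or $\Pr(\hat j=j)\to0$. The sequence $b_j(x)$ is bounded and tends to zero, so $\mathbb Eb_{\hat j}(x)\to0$ for almost every $x$. At such an input,
$$
\mathbb E\|f_{\hat j}-p_x\|_1\le\mathbb Eb_{\hat j}(x)+C(2^{Jd}/K)^{1/2}\to0 .
$$
Since $\hat u\to1-\alpha$ in mean, Lemma C.1 gives the pointwise claim. ∎

### C.4 Proof of Theorem 3.5

Put
$$
h_*=\max\big\{K^{-1/(2\beta+d)},\ \varepsilon^{s/(\beta\gamma+s(\beta+1))},\ n^{-1/(\beta(\gamma+2))}\big\}.
$$
By Lemma C.2, it suffices to show $\mathbb E\rho_{\hat j}\le Ch_*^{\beta\gamma}$. Since $\rho_{\hat j}$ is bounded, we may assume that $h_*$ is below a small constant. Then $K$ and $n$ are large, and the index $j$ with $h=2^{-j}\in[h_*,2h_*)$ satisfies $j\le J$. With $a=h^\beta$ and $r=ah$, we have
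$$
Kh^da^2\ge1,\qquad(\varepsilon/r)^s\le a^\gamma,\qquad na^{2+\gamma}\ge1 .
$$

**Step 1: Short and long displacements.** At an input $x$, couple each draw $\hat Y$ independently with a variable $Y'\sim P_x$, optimally for $W_s$. Put $D=\|\hat Y-Y'\|$. Let $f$ be the estimate at level $j$ from $K'\in\{K,K_1\}$ draws. Let $\tilde f$ be the same estimate after replacing $\hat Y$ by $Y'$ whenever $D>r$. By (8), averaging also over the input,
$$
\mathbb E\|f-\tilde f\|_1\le\frac Ch\,\mathbb E\big[D\,\mathbf 1\{D>r\}\big]\le\frac{Cr}h\Big(\frac\varepsilon r\Big)^s\le Ca^{1+\gamma}. \tag{10}
$$

Each modified draw lies within $r\le h$ of its partner $Y'$. Its kernel value at $y$, and that of $Y'$, both vanish unless $\|Y'-y\|\le Ch$. That event has probability at most $Ch^d$.

By (7), the conditional mean of $\tilde f(y)$ is therefore within $Cr/h=Ca$ of $\Pi_jp_x(y)$, and hence within $Ca$ of $p_x(y)$. Each summand has magnitude and second moment at most $Ch^{-d}$. Bernstein's inequality gives a constant $C_1\ge1$ such that, for $u\ge C_1a$,
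$$
\Pr\{|\tilde f(y)-p_x(y)|\ge u\mid x\}\le2e^{-cK'h^d\min(u^2,u)}\le2e^{-c(K'/K)u/a}. \tag{11}
$$

**Step 2: The candidate $f_j$.** Take $K'=K$. By (10) and (11), $\mathbb E\|f_j-p_X\|_1\le Ca$. The set $\{|f_j-p_x|\ge\Delta_x\}$ is contained in
$$
\{\Delta_x\le2C_1a\}\ \cup\ \{|f_j-\tilde f|\ge C_1a\}\ \cup\ \{\Delta_x>2C_1a,\ |\tilde f-p_x|\ge\Delta_x/2\}.
$$
The first two sets have expected volume at most $Ca^\gamma$, by the margin condition and (10). By (11), the expected volume of the third is at most
$$
2\,\mathbb E\int e^{-c\Delta_X/a}\,d\mu\le2\int_0^\infty ce^{-cz}A(az)^\gamma\,dz\le Ca^\gamma .
$$
Since $p_x\le A$ and $\gamma\le1$, Lemma C.1(ii) gives
$$
\rho_j\le Ca^\gamma. \tag{12}
$$
This step uses no labels. When the parameters are known, we may omit $n$ from $h_*$, and $H(f_j)$ then attains the first two terms of (6).

**Step 3: The pilot.** Take $K'=K_1$. Choose $t\in\mathcal T\cap[2C_2a,4C_2a)$, where $C_2\ge C_1$ is a large constant. Such a $t$ exists because $a$ is small and $a\ge n^{-1/2}$. Integrating (11) and using (10), we obtain
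$$
\mathbb E\int(|F_j-p|-t/2)_+\,d\nu\le Ca^{1+\gamma}+CaK^{-cC_2}\le Ca^{1+\gamma}.
$$
The last inequality holds for large $C_2$, because $K^{-1/2}\le a\le a^\gamma$. Define
$$
v_0=\max\Big\{t,\ \frac1{nt^2},\ \frac2t\int(|F_j-p|-t/2)_+\,d\nu\Big\}.
$$
Then $\mathbb Ev_0\le Ca^\gamma$, and $v_0$ does not depend on the labels.

From (2), $\|g\|_{(v)}\le t/2+v^{-1}\int(|g|-t/2)_+\,d\nu$. Every $v\in\mathcal V$ with $v\ge v_0$ therefore satisfies all hypotheses of Proposition 3.1. By (3) and Lemma C.1(ii),
$$
\bar\rho(G,p)\le C\big(\nu\{\Delta\le150\Lambda t\}+v\big),
$$
except with conditional probability at most $Ce^{-cv/v_0}+C/n$.

We also have $\bar\rho(G,p)\le2+76\Lambda$ always, which covers the case $v_0>1$. Summing the tail bounds over these dyadic $v$, and then averaging over inputs and draws, gives
$$
\mathbb E\bar\rho(G,p)\le C\big(t^\gamma+\mathbb Ev_0+1/n\big)\le Ca^\gamma .
$$
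Finally, $\log(n+1)/n\le Cn^{-1/3}\le Ca^\gamma$. Lemma C.2 and (12) give $\mathbb E\rho_{\hat j}\le Ca^\gamma\le Ch_*^{\beta\gamma}$. ∎

### C.5 Proof of Theorem 3.6

**Step 1: A common construction.** Let $X$ be uniform on $[0,1]$, and let $a\le1/4$ be small. For $x>a^\gamma$, give both $P_x$ and $Q_x$ the density $\frac12+y_1$. For the *hard* inputs $x\le a^\gamma$, take
$$
p_x=1+a\Phi_x,\qquad\int\Phi_x=0,\qquad|\Phi_x|\le2,
$$
where $\Phi_x$ has null level sets. The HDR is $\{\Phi_x\ge\lambda\}$ for a cutoff $\lambda$, and its volume is within $2a$ of $1-\alpha$. In each case we verify
$$
\mu\{|\Phi_x-\lambda|\le u\}\le Cu\qquad(u>0). \tag{13}
$$
It suffices to check this for $u$ below a fixed constant. The margin condition follows, because
$$
\mathbb E\,\mu\{\Delta_X\le u\}\le a^\gamma\min(1,Cu/a)+\min(1,2u)\le Cu^\gamma .
$$
Each $\Phi_x$ will have derivatives of order $k$ bounded by $C_km^k$, for an integer $m\ge1$ with $am^\beta\le1$. This gives the smoothness condition.

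We use the standard two-point bound. Suppose two hypotheses have target sets $L,L'$ and their data laws have Kullback–Leibler divergence at most $1/2$. Their total variation distance is then at most $1/2$. By the triangle inequality, the two expected losses sum to at least $\frac12\mu(L\triangle L')$.

In Steps 2 and 3, divide the hard inputs into $2n$ equal bins and give each bin an independent, uniformly random parameter. Given a hard test input, its bin contains no labeled input with probability at least $1/2$. In that event, only the $K$ test draws carry information about the bin's parameter.

**Step 2: The term in $K$.** Let $Q_x=P_x$, $m=\lceil C_0K^{1/(2\beta+d)}\rceil$ and $a=m^{-\beta}$, with $C_0$ large. Define a smooth function on $\mathbb R^d$ by
$$
\varphi(y)=\exp\Big\{-\sum_{i=1}^d\Big(\frac1{y_i}+\frac2{1-y_i}\Big)\Big\}\quad\text{on }(0,1)^d,
$$
and $\varphi=0$ elsewhere. Divide $\mathcal Y$ into $m^d$ equal cubes. On each cube, let $\Phi_x+\int\varphi$ be a rescaled copy of either $\varphi(y)$ or $\varphi(\mathbf 1-y)$. These $m^d$ binary choices form the parameter.

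The corresponding cutoff for $\varphi$ does not depend on the choices. As $a\to0$, it tends to the value $\lambda_0\in(0,\max\varphi)$ with $\mu\{\varphi\ge\lambda_0\}=1-\alpha$. By strict log-concavity, the gradient of $\varphi$ is bounded away from zero near this level. The superlevel sets are convex and so have bounded perimeter. The coarea formula now gives (13).

The convex body $\{\varphi\ge\lambda_0\}$ projects onto an interval of the form $\{z:1/z+2/(1-z)\le b\}$. The endpoints of this interval sum to $1-1/b\ne1$. The body therefore differs from its reflection on a set of positive volume. For small $a$, changing one choice thus changes the HDR inside that cube by a volume of at least $cm^{-d}$.

The same change gives a divergence of at most $2Ka^2m^{-d}\le1/2$ for the $K$ draws. Apply the two-point bound in each cube and sum, as in Assouad's lemma. The average risk is at least $ca^\gamma\ge cK^{-\beta\gamma/(2\beta+d)}$.

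**Step 3: The term in $\varepsilon$.** For $\varepsilon>0$, let $m=\lceil C_0\varepsilon^{-s/(\beta\gamma+s(\beta+1))}\rceil$ and $a=m^{-\beta}$. At hard inputs, let $Q_x$ be uniform and let $\Phi_x=\pm\cos(2\pi my_1)$, with the sign as the parameter. Monotone transport in the first coordinate moves each point by at most $a/m$. Hence
$$
\varepsilon_s^s\le a^\gamma(a/m)^s\le\varepsilon^s .
$$
As $a\to0$, the cutoff tends to $\lambda_1=-\cos(\pi\alpha)\in(-1,1)$, so (13) holds. The symmetric difference of the two HDRs has volume tending to $2\min(\alpha,1-\alpha)$. The draws carry no information about the sign, so the average risk is at least $ca^\gamma\ge c\varepsilon^{\theta(\beta)}$. Together with Step 2, this proves (i).

**Step 4: Adaptation.** Let $a=(4n)^{-1/(\gamma+2)}$, $m=\lfloor a^{-1/\beta}\rfloor$ and $\kappa=(1-|\lambda_1|)/4$. Define two laws $P'$ and $P$ by using, at all hard inputs,
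$$
\Phi'(y)=\kappa(y_1-\tfrac12)\qquad\text{and}\qquad\Phi(y)=\Phi'(y)+\cos(2\pi my_1),
$$
respectively. Under both laws, the generator is $Q_x=P_x$.

Condition (13) is immediate for $\Phi'$. For large $n$, the cutoff $\lambda$ of $\Phi$ lies within $\kappa$ of $\lambda_1$. Wherever $|\Phi-\lambda|\le\kappa$, we then have $|\cos(2\pi my_1)|\le1-\kappa$. This confines $y_1$ to $2m$ intervals, on each of which $\Phi$ is monotone with slope at least $cm$ in absolute value. Thus (13) holds for $\Phi$ as well.

It follows that $(P,Q)\in\mathcal P(\beta,\gamma,s,0)$. Monotone transport again moves points by at most $a/m$, so $(P',Q)\in\mathcal P(\beta',\gamma,s,\eta_n)$ with
$$
\eta_n=a^{\gamma/s}\,a/m\le Ca^{\gamma/\theta(\beta)} .
$$
Since $\theta$ is strictly increasing, $\eta_n^{\theta(\beta')}=o(a^\gamma)$.

At a hard input and for large $n$, the HDR under $P'$ avoids $\{y_1\le\alpha/2\}$. The HDR under $P$ contains $\{\cos(2\pi my_1)\ge\lambda_1+2\kappa\}$, which occupies a fixed positive fraction of that slab. The two HDRs therefore differ by a volume of at least $c$.

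The labeled samples have divergence at most $2na^{2+\gamma}=1/2$, and the generator is the same under both laws. The two-point bound, averaged over the test input, shows that one of the two risks is at least $ca^\gamma$. This proves (ii). ∎

### C.6 Proof of Theorem 3.7

Coverage follows from exchangeability, as in Theorem 3.2.

**Step 1: Reduction to approximation.** At the test input, put $\xi=\min_R\mu(\mathcal B(R)\triangle L)$. The definition of $\hat R$ gives
$$
\mathbb E\,\mu(\mathcal B(\hat R)\triangle L)\le2\,\mathbb E\rho_{\hat j}+\mathbb E\xi .
$$
Spheres are null sets, so the score has a continuous law given the exploration data. The coverage of $\hat{\mathcal C}_{\rm ball}$ given all labeled data and their draws is then a uniform order statistic, or equals one if the conformal index exceeds $n_2$. Its mean distance from $1-\alpha$ is at most $Cn_2^{-1/2}$.

The sets $\hat{\mathcal C}_{\rm ball}$ and $\mathcal B(\hat R)$ are nested according to the sign of $\hat z$, and $L$ has coverage $1-\alpha$. Hence
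$$
\Pr\{Y\in\hat{\mathcal C}_{\rm ball}\triangle L\}\le2\Pr\{Y\in\mathcal B(\hat R)\triangle L\}+Cn_2^{-1/2}.
$$
If $1/A\le p_x\le A$, probability and expected volume are comparable. If we only know that $p_x>0$ on $\mathcal Y_0$, restrict to $\{\delta\le p_x\le1/\delta\}$ and then let $\delta\to0$. This shows that either quantity tends to zero when the other does. In view of Sections C.3 and C.4, it remains to bound $\mathbb E\xi$.

**Step 2: Consistency.** By passing to subsequences, we may assume $W_1(P_x,Q_x)\to0$ for almost every $x$. Fix such an $x$ and $\delta>0$. Choose a compact set $L'\subset L(x)\cap\operatorname{supp}P_x$ and an open set $O\supset L(x)$ with $\mu(O\setminus L')<\delta$. Choose $r\in(0,1)$ with $2r<\operatorname{dist}(L',O^c)$.

Cover $L'$ by finitely many open balls of radius $r/2$ centered in $L'$. Each has positive $P_x$-mass, so with probability tending to one each contains a draw. Give these draws radius $r$ and all others radius zero. Up to a null set, the union lies between $L'$ and $O$, so $\xi<\delta$. Bounded convergence gives $\mathbb E\xi\to0$.

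**Step 3: Rate.** Use $a$, $r$ and the coupling $(Y',\hat Y)$ of Section C.4, and put $b=\min(\beta,1)$. Choose $R_k=\operatorname{dist}(\hat Y_k,\mathcal Y\setminus L)$. Then $\mathcal B(R)\subset L$ up to a null set.

A point $y\in L$ has depth $\delta(y)=\operatorname{dist}(y,\mathcal Y\setminus L)\ge c\Delta_x(y)^{1/b}$. It is covered as soon as a draw falls within $\delta(y)/2$ of it. Since $r^b\le a$, the points with $\delta(y)<4r$ have expected volume at most $Ca^\gamma$.

Write $B(y,z)$ for the Euclidean ball of radius $z$. The density lower bound gives $P_x(B(y,z))\ge c_0z^d$ for $y\in\mathcal Y$ and $z\le\sqrt d$. Let $\sigma_x=\Pr\{Y'\in\cdot\,,\ D>r\mid x\}$. By the Hardy–Littlewood maximal inequality, $\sigma_x(B(y,z))\le c_0z^d/2$ for all $z>0$, except for $y$ in a set of volume at most $C\sigma_x(\mathcal Y)$. The expected volume of this exceptional set is at most $C(\varepsilon/r)^s\le Ca^\gamma$.

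At every remaining point of $L$,
$$
Q_x\big(B(y,\delta(y)/2)\big)\ge(P_x-\sigma_x)\big(B(y,\delta(y)/4)\big)\ge c\Delta_x(y)^{d/b}.
$$
Such a point is uncovered with probability at most $\exp(-cK\Delta_x(y)^{d/b})$. Integrating with the margin condition gives
$$
\mathbb E\xi\le Ca^\gamma+CK^{-b\gamma/d},
$$
which completes the proof. ∎
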